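\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Truthful-in-Expectation, Deficit-Free Dispatch Is Nearly Efficient with Few Limited Lines, a Bid Cap and a Small Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locational marginal pricing can be manipulated, and its second-price alternatives run a deficit when both sides of the market bid. We study how much welfare must be given up to avoid both defects. The setting is a lossless DC network with $L$ limited lines and $N$ single-node participants, who have public capacities and private convex costs with capped marginals. We construct a mechanism that is truthful in expectation, and that is feasible, individually rational and deficit-free with probability one. It uses $O(L\log N)$ units of regulating reserve at the ends of the limited lines. Its expected loss against the best dispatch without reserve is $O(L\log^2N)$ times the largest capacity valued at the cap. These bounds do not depend on the number of nodes, the admittances or the line limits, and they hold even if every participant is alone at its node. We show that a loss of order $L$ is unavoidable in the worst case. Finally, we remove the reserve, at an additional relative loss of $O(L\log N/C)$, where $C$ is the smallest line limit measured in units of the largest capacity.
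\end{abstract}

\section{Introduction}

An Independent System Operator (ISO) collects bids from generators and consumers, chooses a dispatch that the network can carry, and settles payments. It would like the bids to be honest, the payments to finance themselves, and the dispatch to be efficient.

Tang and Jain \cite{TJ} showed that locational marginal pricing (LMP) may have no Nash equilibrium, or very inefficient ones. They obtained an efficient equilibrium when there is no congestion and no indispensable generator, and also when every node has two generators. They then proposed the Power Network Second Price (PNSP) mechanism, and closed by pointing to its budget deficit in double-sided markets as an open difficulty. Later work bounds the inefficiency of LMP under parameterized bids \cite{LB}, or removes the deficit through core-selecting payments, which give up dominant strategies \cite{KK}.

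By the theorem of Myerson and Satterthwaite \cite{MS}, a voluntary, truthful market without a deficit must lose some welfare. We ask how much, and which feature of the network determines the amount. The natural guess is that competition is needed at every node, because power at different nodes is a different good. We show that it is not needed. With a small reserve, the worst-case loss is determined, up to logarithmic factors, by the number of lines whose limits are enforced.

The closest earlier work is on prior-free double auctions. McAfee \cite{Mc} loses one trade with single-unit traders. Babaioff, Nisan and Pavlov \cite{BNP} extend this to markets joined by a transportation network, and Chu \cite{Chu} treats bundles by adding a phantom buyer. For multi-unit traders of bounded size, Segal-Halevi, Hassidim and Aumann lose a fraction $O(\sqrt{\log k/k})$ of the gains from $k$ efficient trades in one good \cite{MUDA}. Their bound for several goods assumes gross substitutes and is exponential in the number of goods \cite{MIDA}.

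Our setting departs from these in two respects. Flows obey Kirchhoff's laws, so participants can be complements in arbitrary real proportions. Also, no two participants need trade the same good. Our loss is nevertheless polylogarithmic in the market size. In exchange, we assume a bid cap and public capacities, our guarantee is additive, and our truthfulness is in expectation.

Several ingredients are borrowed. Pricing each agent from the reports of the others appears in \cite{Ko}. Noisy prices for programs with few coupling constraints appear in \cite{HHRW}, where truthfulness is approximate, and our use of Laplace noise comes from differential privacy \cite{DMNS}. We implement fractional outcomes by lotteries in the spirit of \cite{LS}, using the Shapley--Folkman argument \cite{St}. We raise revenue by random sampling, as in \cite{GHW,MUDA}. The central new step is Lemma~\ref{lem:key}. It shows that suitably chosen bid-independent prices move the whole dispatch by only $O(L)$ on average, for arbitrary convex costs.

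We measure power in units of the largest participant's capacity and prices in units of the bid cap. All mechanisms below are truthful in expectation, individually rational and feasible, and loss is measured against the best dispatch without reserve. For $N$ single-node participants and $L$ limited lines, we prove the following. (i) On some networks with $N\ge2(L+1)$, every such mechanism has loss or deficit $\Omega(L)$. (ii) With $O(L+\log N)$ units of reserve at the ends of the limited lines, a variant of LMP has loss and deficit $O(L+\log N)$. (iii) With $O(L\log N)$ units of reserve, the deficit can be removed entirely, at expected loss $O(L\log^2N)$. (iv) With no reserve, the same holds with an additional relative loss $O(L\log N/C)$, where $C$ is the smallest line limit.

\section{Economic Dispatch and Market Mechanisms}

\subsection{The Double-Sided Economic Dispatch Problem}

We use the lossless DC model of \cite{TJ}. The network is connected, and line $i$-$j$ carries the flow $Y_{ij}(\theta_i-\theta_j)$, where $Y_{ij}>0$ is its admittance and $\theta$ is the vector of phase angles. There are $L\ge1$ \emph{limited} lines, on which the flow may not exceed $C_{ij}>0$ in absolute value. The other lines are unconstrained. Thus $L$ counts all enforced limits, whether or not they bind at the optimum.

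There are $N\ge2$ participants. Participant $n$ is a generator or a consumer at one node, and produces or consumes $x_n\in[0,\kappa_n]$. Its role, its node and its capacity $\kappa_n\le1$ are public. Its cost $c_n$ is private. The cost of a consumer is the negative of its valuation.

\begin{assumption}[Bid Cap]\label{as:cap}
Every cost and every bid is a convex, $1$-Lipschitz function on $[0,\kappa_n]$ that vanishes at $0$.
\end{assumption}

This assumption is in force throughout. It does not bound the LMPs, which can far exceed every bid in a meshed network.

The endpoints of the limited lines are called \emph{terminals}. Let $d\le2L$ be their number. We write $\|\cdot\|$ for the $\ell_1$ norm, $B$ for its unit ball, and $\dist$ for the corresponding distance.

Until Section~\ref{sec:ext}, the ISO has a regulating reserve. A \emph{reserve of size} $\bar r$ lets it inject any signed vector $r\in\R^d$ with $\|r\|\le\bar r$ at the terminals, at cost $\|r\|$. Our benchmark $\OPT$ is the largest value of $-\sum_nc_n(x_n)$ over the dispatches that are feasible without reserve. Note that $0\le\OPT\le N$.

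\subsection{Mechanisms}

A mechanism maps bids to a possibly random dispatch $x$, reserve injection $r$ and payments $w_n$ to the participants. The payoff of $n$ is $u_n=w_n-c_n(x_n)$. The \emph{deficit} and the \emph{welfare} are
\begin{align}
D&=\sum_nw_n+\|r\|,\notag\\
W&=-\sum_nc_n(x_n)-\|r\|=\sum_nu_n-D.\label{eq:account}
\end{align}
The \emph{loss} is $\OPT-W$ under truthful bidding.

We call a mechanism \emph{admissible} if it has three properties.
\begin{enumerate}
\item \emph{Truthfulness in expectation.} Whatever the others bid, bidding $c_n$ maximizes $\E u_n$.
\item \emph{Individual rationality.} Whatever the others bid, a truthful participant has $u_n\ge0$ with probability one.
\item \emph{Feasibility.} For all bids, $(x,r)$ satisfies power balance and every line limit with probability one.
\end{enumerate}
It is \emph{deficit-free} if, for all bids, $D\le0$ with probability one. Probabilities refer only to the mechanism's own randomization. There is no prior on the costs. Any bid format that contains the true costs may be used.

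\subsection{Reduction to the Terminals}

We use the classical Kron reduction \cite{DB}. For a terminal $k$, let $h_k$ be the function on the nodes that equals $1$ at $k$, equals $0$ at the other terminals, and is harmonic elsewhere. That is, $\sum_jY_{ij}(h_k(i)-h_k(j))=0$ at each non-terminal $i$. By the maximum principle, $h(i)=(h_k(i))_k$ is a probability vector.

Put $a_n=h(i)$ for a generator at node $i$, and $a_n=-h(i)$ for a consumer there. Write $Ax=\sum_na_nx_n$. Let $K\subseteq\R^d$ be the set of balanced injections at the terminals that respect all line limits.

\begin{lemma}\label{lem:kron}
The pair $(x,r)$ satisfies power balance and the line limits if and only if $Ax+r\in K$.
\end{lemma}

\begin{proof}
Let $z$ be the vector of net nodal injections. Then $\hat z=\sum_iz_ih(i)$ equals $Ax+r$, and $z$ and $\hat z$ have the same sum. Suppose this sum is zero, and consider a limited line $k$-$k'$. Let $\psi$ be the phase angles caused by a unit transfer from $k$ to $k'$. Since the network Laplacian is symmetric, $z$ causes $\theta_k-\theta_{k'}=\sum_i\psi_iz_i$. The function $\psi$ is harmonic off the terminals, so $\psi_i=\sum_lh_l(i)\psi_l$, where $l$ ranges over the terminals. Hence $\sum_i\psi_iz_i=\sum_l\psi_l\hat z_l$, and $z$ and $\hat z$ cause the same flow on this line.
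\end{proof}

Sections~\ref{sec:mrp} and~\ref{sec:finance} use only three facts: $\|a_n\|=1$, the set $K$ is a polyhedron containing $0$, and there are at most $N$ participants. Their results therefore apply to any subset of the participants and to any other such polyhedron.

\section{The Cost of Truthfulness}

The deficit of second-price payments need not shrink as the market grows.

\begin{example}\label{ex:pnsp}
Place $N/2$ generators with zero cost and $N/2$ consumers with value $1$ per unit at one node, all with unit capacity. Pay each participant its externality, as PNSP does. Under truthful bids, each generator receives $1$ and each consumer pays nothing. The deficit is $N/2$, which is all of $\OPT$.
\end{example}

No mechanism can avoid a cost proportional to $L$. The proof repeats a two-type version of the argument of \cite{MS} along a path.

\begin{theorem}\label{thm:lower}
For every $L\ge1$ and $N\ge2(L+1)$, there is a market with $L$ limited lines and $N$ participants in which every admissible mechanism, with a reserve of any size, satisfies
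\[
\E[\OPT-W]+\tfrac18\,\E D\ge\frac{L+1}{64}
\]
at some cost profile.
\end{theorem}

\begin{proof}
Take a path with $L+1$ nodes and all limits equal to $1/288$. Node $i$ has one generator and one consumer of unit capacity, with quantities $x_i$ and $y_i$. All other participants are generators with marginal cost $1$, and $x_i'$ denotes their total output at $i$.

Draw the remaining costs independently. The generator's marginal cost $\gamma_i$ is $0$ with probability $3/4$, and $3/4$ otherwise. The consumer's marginal value $v_i$ is $1$ with probability $3/4$, and $1/4$ otherwise. In this proof, expectations include this draw. Trade within nodes alone gives $\E\,\OPT\ge\frac{84}{128}(L+1)$.

A generator with $\gamma_i=0$ can bid $3/4$. Truthfulness and individual rationality therefore give
\[
\E[u\mid\gamma_i=0]\ge\tfrac34\,\E[x_i\mid\gamma_i=\tfrac34].
\]
So its expected payoff is at least $\frac94\E[x_i\one_{\gamma_i=3/4}]$. In the same way, the consumer's expected payoff is at least $\frac94\E[y_i\one_{v_i=1/4}]$. By \eqref{eq:account}, $W-D/8=\frac98W-\frac18\sum_nu_n$. Hence $\E[W-D/8]$ is at most
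\[
\frac98\sum_i\E\big[y_i\one_{v_i=1}-x_i\one_{\gamma_i=3/4}-x_i'-|r_i|\big].
\]
Node $i$ imports at most $1/144$. So the bracket is at most $1$ if $(v_i,\gamma_i)=(1,0)$, and at most $1/144$ otherwise. Thus
\[
\E[W-D/8]\le\tfrac98\big(\tfrac9{16}+\tfrac1{144}\big)(L+1)=\tfrac{82}{128}(L+1).
\]
The claimed inequality holds on average over the profiles, and hence at one of them.
\end{proof}

\section{The Must-Run Price Mechanism}\label{sec:mrp}

We now introduce the Must-Run Price (MRP) mechanism. Each participant is offered the LMP that would prevail if it ran at full capacity, and is dispatched at its preferred quantity for that offer. This price does not depend on its bid, and is never more favorable to it than the ordinary LMP. The difficulty is that the preferred quantities no longer clear the market.

In this section $c_n$ denotes the submitted bid, and $\OPT$ is computed from the bids.

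\subsection{Prices}

We smooth the dispatch problem and perturb it by a fictitious injection $\xi\in\R^d$. Let $\rho=2(d+\ln N)$, and define
\begin{align}
F(z)&=\frac N2\min_{z'\in K+\rho B}|z-z'|_2^2,\notag\\
J(\xi)&=\min_{0\le x\le\kappa}\ \sum_n\Big[c_n(x_n)+\frac{x_n^2}{2N}\Big]+F(Ax+\xi).\label{eq:smooth}
\end{align}
The function $F$ is convex and has an $N$-Lipschitz gradient. The minimizer $x(\xi)$ is unique. Let
\[
S_n(p)=\arg\max_{0\le y\le\kappa_n}\Big[py-c_n(y)-\frac{y^2}{2N}\Big].
\]
This function is nondecreasing and $N$-Lipschitz. It equals $0$ for $p\le-1$ and $\kappa_n$ for $p\ge2$. A vector $x$ solves \eqref{eq:smooth} if and only if
\begin{equation}\label{eq:kkt}
x_n=S_n\big(-a_n\cdot\nabla F(Ax+\xi)\big),\quad\forall n.
\end{equation}

The function $J$ is convex. Freezing $x$ at $x(\xi)$ gives an upper bound on $J$ that touches it at $\xi$ and has an $N$-Lipschitz gradient. Hence $J$ is differentiable, $\nabla J(\xi)=\nabla F(Ax(\xi)+\xi)$, and $\nabla J$ is $N$-Lipschitz. The LMP of participant $n$, signed as a payment to it, is
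\[
\pi_n(\xi)=-a_n\cdot\nabla J(\xi).
\]
Thus $x_n(\xi)=S_n(\pi_n(\xi))$ is Lipschitz in $\xi$.

Let $x^{(n)}$ solve \eqref{eq:smooth} with $x_n$ fixed at $\kappa_n$. The \emph{must-run price} is
\[
p_n(\xi)=-a_n\cdot\nabla F(Ax^{(n)}+\xi).
\]
It is continuous in $\xi$ and does not depend on $c_n$. Participant $n$ is offered the tariff
\begin{equation}\label{eq:tariff}
y\mapsto\min\{p_n(\xi),2\}\,y-\frac{y^2}{2N}.
\end{equation}
Its preferred quantity is $y_n(\xi)=S_n(p_n(\xi))$. Let $w_n(\xi)$ be the corresponding payment. Since $y=0$ is available,
\begin{equation}\label{eq:ir}
-1\le c_n(y_n(\xi))\le w_n(\xi)\le2.
\end{equation}

\begin{lemma}\label{lem:shift}
For all $n$ and $\xi$, we have $p_n(\xi)\le\pi_n(\xi)$ and
\[
x_n(\xi+a_n)\le y_n(\xi)\le x_n(\xi).
\]
\end{lemma}

\begin{proof}
The vector $x^{(n)}$ satisfies \eqref{eq:kkt} for every participant other than $n$. Put $\tau=\kappa_n-y_n(\xi)\in[0,1]$. Replace the $n$th coordinate of $x^{(n)}$ by $y_n(\xi)$, and replace $\xi$ by $\xi+\tau a_n$. The argument of $\nabla F$ is unchanged, and \eqref{eq:kkt} now holds for $n$ too. Therefore
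\[
y_n(\xi)=x_n(\xi+\tau a_n),\qquad p_n(\xi)=\pi_n(\xi+\tau a_n).
\]
By convexity of $J$, the price $\pi_n$ is nonincreasing in the direction $a_n$. So is $x_n=S_n(\pi_n)$, and the claims follow.
\end{proof}

\subsection{The Total Shortfall}

Let $\xi$ have the Laplace density $2^{-d}e^{-\|\xi\|}$. Each participant may fall short of $x_n(\xi)$ by up to one unit. The next lemma bounds the expected sum of all these shortfalls, independently of $N$.

\begin{lemma}\label{lem:key}
$\E\sum_n\big(x_n(\xi)-y_n(\xi)\big)\le2d$.
\end{lemma}

\begin{proof}
By Rademacher's theorem, $\nabla J$ and all the $x_n$ are differentiable almost everywhere. The Hessian $G=\nabla^2J$ is symmetric and positive semidefinite almost everywhere. Fix a point at which all this holds.

We have $\nabla\pi_n=-Ga_n$. Since $S_n$ is nondecreasing and Lipschitz, each directional derivative of $x_n$ is a nonnegative multiple of the corresponding derivative of $\pi_n$. In particular, it vanishes whenever the latter does. Hence $\nabla x_n=-\sigma_nGa_n$ for some $\sigma_n\ge0$. Define
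\[
\ell_n=-a_n\cdot\nabla x_n=\sigma_na_n^\top Ga_n\ge0,
\]
and let $Q=\sum_n\sigma_na_na_n^\top$.

Move $\xi$ in a direction $v$. The point $z=Ax(\xi)+\xi$ moves at rate $v-QGv$, while $\nabla F(z)=\nabla J(\xi)$ moves at rate $Gv$. The gradient of a convex function is monotone, so
\[
(Gv)^\top(v-QGv)\ge0,\quad\forall v.
\]
Let $M=G^{1/2}QG^{1/2}$. The inequality says that $u^\top Mu\le u^\top u$ for every $u$ in the range of $G^{1/2}$. The symmetric matrix $M$ vanishes on the orthogonal complement of this range. So all its eigenvalues are at most $1$, and
\begin{equation}\label{eq:trace}
\sum_n\ell_n=\tr(QG)=\tr M\le d.
\end{equation}

Since $x_n$ is Lipschitz, Lemma~\ref{lem:shift} and Fubini's theorem give
\[
\E[x_n(\xi)-y_n(\xi)]\le\int_0^1\E\,\ell_n(\xi+\tau a_n)\,d\tau.
\]
A shift by $\tau a_n$ changes the Laplace density by a factor of at most $e^\tau$. As $\ell_n\ge0$, the right side is at most $(e-1)\E\,\ell_n(\xi)$. Sum over $n$ and apply \eqref{eq:trace}.
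\end{proof}

Inequality \eqref{eq:trace} is a nonlinear form of the fact that the leverages in a regression sum to its rank. It concerns a single point, whereas the $N$ must-run problems move $\xi$ in $N$ different directions. The noise lets us compare them all at a common point.

\begin{lemma}\label{lem:mean}
The quantities $y=y(\xi)$ and payments $w=w(\xi)$ satisfy
\begin{align}
\E\sum_nc_n(y_n)&\le-\OPT+2d+2,\label{eq:m1}\\
\E\sum_nw_n&\le2d+1,\label{eq:m2}\\
\E\dist(Ay,K)&\le\rho+5d.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi=\frac N2((\|\xi\|-\rho)^+)^2$. For every $z\in K$ we have $F(z+\xi)\le\varphi$. Using $(s^+)^2\le16e^{-2}e^{s/2}$ and $\E e^{\|\xi\|/2}=2^d$, we get
\[
\E\varphi\le8e^{-2}(2/e)^d\le1.
\]

Write $x=x(\xi)$. Substituting an optimal dispatch in \eqref{eq:smooth} gives
\[
\sum_nc_n(x_n)\le J(\xi)\le-\OPT+\tfrac12+\varphi.
\]
Assumption~\ref{as:cap} and Lemma~\ref{lem:key} now yield \eqref{eq:m1}.

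If $x_n=0$, then $y_n=w_n=0$. Otherwise $\pi_n\ge-1$, and $w_n\le\pi_ny_n$ by Lemma~\ref{lem:shift}. In both cases $w_n\le\pi_nx_n+(x_n-y_n)$. By convexity of $F$,
\begin{align*}
\sum_n\pi_nx_n&=-\nabla F(Ax+\xi)\cdot Ax\\
&\le F(\xi)-F(Ax+\xi)\le\varphi.
\end{align*}
With Lemma~\ref{lem:key}, this proves \eqref{eq:m2}.

Substituting the zero dispatch in \eqref{eq:smooth} gives $J(\xi)\le\varphi$, so $F(Ax+\xi)\le\varphi+N$. The Euclidean distance from $Ax+\xi$ to $K+\rho B$ therefore has second moment at most $4$. The $\ell_1$ distance thus has mean at most $2\sqrt d$. Since $\E\|\xi\|=d$ and $\E\|Ax-Ay\|\le2d$, the triangle inequality gives \eqref{eq:m3}.
\end{proof}

\subsection{From Averages to Guarantees}

A grid cannot be operated on average. However, a participant's incentives depend only on the law of its own outcome. The ISO is free to correlate the outcomes so that their fluctuations cancel.

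\begin{lemma}\label{lem:round}
Let $Z_1,\dots,Z_N$ be random vectors in $\R^k$ with $\|Z_n\|\le4$. There is a joint distribution with the same marginals under which, with probability one,
\[
\Big\|\sum_n(Z_n-\E Z_n)\Big\|\le8k+1.
\]
\end{lemma}

\begin{proof}
Suppose first that the supports are finite. Consider the tuples $(\mu_1,\dots,\mu_N)$ of distributions on these supports whose means add up to $\sum_n\E Z_n$. They form a polytope defined by nonnegativity and $N+k$ equations. A vertex has at most $N+k$ positive entries, so all but at most $k$ of its distributions are point masses.

The given marginals are a convex combination of vertices. Draw a vertex with these weights, and then draw each $Z_n$ from its $\mu_n$. The marginals are preserved. At most $k$ terms differ from their means under the chosen vertex, each by at most $8$.

In general, partition the ball of radius $4$ into finitely many cells of diameter at most $1/N$. Apply the finite case to the choice of cells, representing each cell by the conditional mean of $Z_n$ on it. Then draw $Z_n$ from its conditional law on the chosen cell. This adds at most $1$ to the error.
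\end{proof}

The MRP mechanism applies Lemma~\ref{lem:round} to the vectors
\[
Z_n=\big(a_ny_n(\xi),\ w_n(\xi),\ c_n(y_n(\xi))\big)\in\R^{d+2}.
\]
It draws the quantities $y$ and payments $w$ from the resulting joint distribution. It then injects a vector $r$ of least norm with $Ay+r\in K$.

\begin{theorem}\label{thm:mrp}
Let $\Lambda=32d+2\ln N=O(L+\log N)$. Under Assumption~\ref{as:cap}, with a reserve of size $\Lambda$, the MRP mechanism is admissible. Its deficit and its loss are each at most $2\Lambda$ with probability one.
\end{theorem}

\begin{proof}
Whatever $n$ bids, its outcome is distributed as a choice from the tariff \eqref{eq:tariff}, which its bid does not affect. The truthful bid makes the best choice for every $\xi$. This proves truthfulness in expectation, and \eqref{eq:ir} gives individual rationality.

Each of $Ay$, $\sum_nw_n$ and $\sum_nc_n(y_n)$ is within $8d+17$ of its mean. By \eqref{eq:m3} and convexity, $\dist(\E Ay,K)\le\rho+5d$. Hence
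\[
\|r\|\le\rho+13d+17\le\Lambda,
\]
and the outcome is feasible by Lemma~\ref{lem:kron}. By \eqref{eq:m1} and \eqref{eq:m2}, the loss and the deficit are each at most $10d+19+\|r\|\le2\Lambda$.
\end{proof}

By Theorem~\ref{thm:lower}, this guarantee is optimal in the worst case, up to a constant factor, when $L\ge\ln N$ and $N\ge2(L+1)$. In Example~\ref{ex:pnsp} on a fixed network, the deficit falls from $N/2$ to $O(\log N)$.

\section{Removing the Deficit}\label{sec:finance}

The remaining deficit is a fixed cost of known size. We collect it in advance from a small random group, at posted prices learned from a second group. The MRP mechanism is run on everyone else only after the money is in hand.

\subsection{Posted Prices}

For $\lambda\in\R^d$ and a fee $t\in\R$, let $q_n(\lambda,t)$ be $a_n\cdot\lambda-t$ clipped to $[-1,1]$. Let $s_n(q)$ be the largest maximizer of $qx-c_n(x)$ on $[0,\kappa_n]$. It is nondecreasing in $q$. Define
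\[
g_n(\lambda,t)=s_n(q_n)\,(a_n,q_n)\in\R^{d+1}.
\]
For a set $H$ of participants and a tuple $g=(g_n)_n$, put
\[
\mathcal Z_H(g)=\Big\{\sum_{n\in H}\alpha_ng_n:\ 0\le\alpha_n\le1\Big\}.
\]
We omit $H$ when it contains everyone. The set $\mathcal Z_H(g(\lambda,t))$ consists of the pairs (injection, total payment) that the ISO can obtain from $H$ at these prices by rationing.

\begin{lemma}\label{lem:fee}
Let $R=(\OPT-1)/\ln N$. Then $R\le N$, and there are $(\lambda,t)$ and $(z,m)\in\mathcal Z(g(\lambda,t))$ with $z\in K$ and $m\le-R$.
\end{lemma}

\begin{proof}
Let $x^t$ maximize $-\sum_n(c_n(x_n)+tx_n)$ subject to $0\le x\le\kappa$ and $Ax\in K$. The optimal value is convex in $t$, with derivative $-\|x^t\|$ almost everywhere. It equals $\OPT$ at $t=0$ and $0$ at $t=1$. Since $\|x^t\|\le N$,
\[
\OPT=\int_0^1\|x^t\|\,dt\le1+\int_{1/N}^1\|x^t\|\,dt.
\]
So some $t\in[1/N,1]$ has $t\|x^t\|\ge R$. In particular, $R\le N$.

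The constraints are polyhedral and the costs are Lipschitz, so this problem has a multiplier $\lambda$. That is, $x_n^t$ maximizes $(a_n\cdot\lambda-t)x-c_n(x)$, and $Ax^t$ minimizes $\lambda\cdot z$ over $K$. As $0\in K$, we have $\lambda\cdot Ax^t\le0$.

If $x_n^t>0$, then $a_n\cdot\lambda-t\ge-1$. In that case $q_n\le a_n\cdot\lambda-t$, and $x_n^t\le s_n(q_n)$ because $s_n(1)=\kappa_n$. Thus $z=Ax^t$ and $m=\sum_nq_nx_n^t\le-t\|x^t\|$ have the required properties.
\end{proof}

Fix an optimal dispatch $x^*$ and put $g_n^*=(a_nx_n^*,c_n(x_n^*))$. Let $\mathcal G$ consist of $g^*$ and all the tuples $g(\lambda,t)$. Each of them has $\|g_n\|\le2$. The support function of $\mathcal Z_H(g)$ is
\[
f_H(g,\omega)=\sum_{n\in H}(\omega\cdot g_n)^+.
\]

\begin{lemma}\label{lem:sample}
There is a number $\Gamma=O(d\log N)$, depending only on $d$ and $N$, with $\Gamma\ge2\Lambda$ and the following property. Let $H$ contain each participant independently with probability $\varepsilon$. With probability at least $1-1/(3N^2)$,
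\begin{equation}\label{eq:sample}
\tfrac\varepsilon2f(g,\omega)-\Gamma\le f_H(g,\omega)\le2\varepsilon f(g,\omega)+\Gamma
\end{equation}
for all $g\in\mathcal G$ and $\omega\in[-1,1]^{d+1}$. In that case, for all $g\in\mathcal G$,
\begin{equation}\label{eq:contain}
\tfrac\varepsilon2\mathcal Z\subseteq\mathcal Z_H+\Gamma B,\qquad\mathcal Z_H\subseteq2\varepsilon\mathcal Z+\Gamma B.
\end{equation}
\end{lemma}

\begin{proof}
Fix $(g,\omega)$. The terms of $f_H/2$ are independent and lie in $[0,1]$, so
\[
\E e^{f_H/2}\le e^{(e-1)\varepsilon f/2},\qquad\E e^{-f_H/2}\le e^{-(1-1/e)\varepsilon f/2}.
\]
By Markov's inequality, \eqref{eq:sample} with $\tau$ in place of $\Gamma$ fails with probability at most $2e^{-\tau/2}$.

Next, round $q_n$ and $s_n(q_n)$ down to multiples of $1/N$. The results are nondecreasing step functions of $a_n\cdot\lambda-t$, with at most $3N$ jumps between them. All the rounded values are therefore determined by the position of $(\lambda,t)$ relative to at most $3N^2$ hyperplanes in $\R^{d+1}$. Such an arrangement has at most $(6N^2+1)^{d+1}$ faces of all dimensions.

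Take one tuple $g$ from each face, together with $g^*$, and take $\omega$ from the grid of mesh $1/N$. This gives $N^{O(d)}$ pairs. Every $(g,\omega)$ is matched by one of them to within $5/N$ in each term $(\omega\cdot g_n)^+$. A union bound with $\tau=O(d\log N)$ proves \eqref{eq:sample} for $\Gamma=\max\{\tau+15,2\Lambda\}$.

The support function of $B$ is $\max_k|\omega_k|$, so \eqref{eq:contain} follows by comparing support functions.
\end{proof}

\subsection{The Self-Financing Mechanism}

Draw independent labels $U_n$, uniform on $[0,1]$. A \emph{scale} is a power of two $\varepsilon\in[1/N,1/8]$. For each scale, let
\[
P_\varepsilon=\{n:U_n\le\varepsilon\},\qquad T_\varepsilon=\{n:\varepsilon<U_n\le2\varepsilon\}.
\]

\emph{Step 1 (Polling).} Examine the scales in increasing order. Stop at the first $\varepsilon$ for which there are $(\lambda,t)$ and $(z,m)\in\mathcal Z_{P_\varepsilon}(g(\lambda,t))$ with
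\begin{equation}\label{eq:test}
\dist(z,\varepsilon K)\le\Gamma,\qquad m\le-16\Gamma.
\end{equation}
Select such a $(\lambda,t)$ by a rule that uses only the bids of $P_\varepsilon$. The members of $P_\varepsilon$ neither trade nor pay. If no scale qualifies, nobody trades.

\emph{Step 2 (Collection).} Dispatch $T_\varepsilon$ by solving
\begin{align*}
\min_{x,r}\quad&\sum_{n\in T_\varepsilon}q_nx_n+\|r\|\\
\text{s.t.}\quad&\sum_{n\in T_\varepsilon}a_nx_n+r\in\varepsilon K,\quad\|r\|\le2\Gamma,\\
&0\le x_n\le s_n(q_n),\quad\forall n\in T_\varepsilon.
\end{align*}
Among optimal solutions, take the one of least Euclidean norm. Pay $q_nx_n$ to each $n\in T_\varepsilon$. The negative of the optimal value is the ISO's \emph{profit}.

\emph{Step 3 (Main market).} If the profit is below $2\Gamma$, nobody else trades. Otherwise, run the MRP mechanism on the participants with $U_n>2\varepsilon$, using the set
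\[
K'=(1-\varepsilon)K+\Gamma B.
\]
Use at most $\Gamma$ further units of reserve to move the resulting injection into $(1-\varepsilon)K$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:cap}, with a reserve of size $4\Gamma=O(L\log N)$, the self-financing mechanism is admissible and deficit-free. At every cost profile its loss is $O(L\log^2N)$, both in expectation and with probability at least $1-1/N$. The implied constants are absolute.
\end{theorem}

\begin{proof}
\emph{Feasibility and budget.} Steps 2 and 3 produce injections in $\varepsilon K$ and $(1-\varepsilon)K$, whose sum lies in $K$. Each step uses at most $2\Gamma$ units of reserve. The profit in Step 2 is nonnegative because zero is feasible. By Theorem~\ref{thm:mrp}, Step 3 has deficit at most $2\Lambda+\Gamma\le2\Gamma$ for all bids, and it runs only when the profit covers this amount.

\emph{Incentives.} Fix the labels and the other bids. Step 1 does not read the bid of $n$ until it reaches a scale $\varepsilon\ge U_n$. If it gets that far, $n$ receives nothing whatever it bids. Otherwise the result of Step 1 does not depend on the bid of $n$.

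Suppose Step 1 stops with $n\in T_\varepsilon$. The bid of $n$ enters Step 2 only through the bound $s=s_n(q_n)$. Let $(\bar x,\bar r)$ be the solution of Step 2 when this bound is replaced by $\kappa_n$. We claim that $x_n=\min\{s,\bar x_n\}$. This is clear if $\bar x_n\le s$. If $\bar x_n>s>x_n$, a short move from $(x,r)$ toward $(\bar x,\bar r)$ is feasible. By convexity it either lowers the objective, or preserves the objective and lowers the norm. This is a contradiction, and the claim follows.

So $n$ chooses from the interval $[0,\bar x_n]$ at the price $q_n$, and its bid affects neither. Its payoff is concave in the quantity. The truthful bid thus selects a best point of the interval, and the resulting payoff is nonnegative.

If $U_n>2\varepsilon$, the bid of $n$ affects neither the decision to run Step 3 nor the market in which it is run. Theorem~\ref{thm:mrp} then applies. Hence the mechanism is admissible.

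\emph{Welfare.} By \eqref{eq:account}, $W\ge0$ with probability one, so the loss is at most $\OPT$. If $R\le272\Gamma$, then $\OPT\le1+272\Gamma\ln N$ and we are done. Otherwise there is a power of two $\varepsilon^*$ with
\[
34\Gamma\le\varepsilon^*R<68\Gamma.
\]
It is a scale because $272\Gamma<R\le N$. Moreover, $\varepsilon^*\OPT\le1+68\Gamma\ln N$.

There are at most $N$ scales. So, with probability at least $1-1/N$, the conclusions of Lemma~\ref{lem:sample} hold at every scale for $P_\varepsilon$, for $T_\varepsilon$, and (with rate $2\varepsilon$) for their union. We work on this event.

First, Step 1 stops at some $\varepsilon\le\varepsilon^*$. Indeed, multiply the point of Lemma~\ref{lem:fee} by $\varepsilon^*/2$. By \eqref{eq:contain}, the result is within $\Gamma$ of a point of $\mathcal Z_{P_{\varepsilon^*}}$, and that point satisfies \eqref{eq:test}.

Second, Step 2 collects enough. Let $(z,m)$ satisfy \eqref{eq:test} at the selected prices. The two inclusions in \eqref{eq:contain} give
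\[
\tfrac14\mathcal Z_{P_\varepsilon}\subseteq\tfrac\varepsilon2\mathcal Z+\tfrac14\Gamma B\subseteq\mathcal Z_{T_\varepsilon}+\tfrac54\Gamma B.
\]
So there is $(z',m')\in\mathcal Z_{T_\varepsilon}$ with
\[
\|z'-z/4\|+|m'-m/4|\le\tfrac54\Gamma.
\]
Also $\dist(z/4,\varepsilon K)\le\Gamma/4$. Take $r$ of least norm with $z'+r\in\varepsilon K$. Then $\|r\|\le\frac32\Gamma$ and $m'+\|r\|\le-4\Gamma+\frac32\Gamma$. The profit exceeds $2\Gamma$, and Step 3 runs.

Third, the main market retains almost all of $\OPT$. Let $H=\{n:U_n>2\varepsilon\}$. Applying \eqref{eq:sample} to $P_\varepsilon\cup T_\varepsilon$ gives
\[
f_H(g^*,\omega)\ge(1-4\varepsilon)f(g^*,\omega)-\Gamma.
\]
Hence $(1-4\varepsilon)(Ax^*,-\OPT)$ is within $\Gamma$ of a point $\sum_{n\in H}\alpha_ng_n^*$ with $\alpha_n\in[0,1]$. The dispatch $(\alpha_nx_n^*)_{n\in H}$ therefore has its injection in $K'$. Since $c_n(\alpha_nx_n^*)\le\alpha_nc_n(x_n^*)$, its welfare is at least $(1-4\varepsilon)\OPT-\Gamma$.

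Step 3 loses at most $2\Lambda+\Gamma\le2\Gamma$ against this dispatch, and Step 2 contributes nonnegative welfare. The total loss is at most
\[
4\varepsilon^*\OPT+3\Gamma\le4+272\Gamma\ln N+3\Gamma=O(L\log^2N).
\]
The exceptional event adds at most $\OPT/N\le1$ to the expected loss.
\end{proof}

Together, Theorems~\ref{thm:lower} and~\ref{thm:main} determine the best worst-case loss of a deficit-free market with such a reserve up to a factor $O(\log^2N)$, whenever $N\ge2(L+1)$. No condition on the placement of the generators is needed.

\section{Extension to Markets Without a Reserve}\label{sec:ext}

The reserve can be replaced by a margin on the limited lines and a few participants, located anywhere, who restore the power balance. Let $C$ be the smallest line limit.

\begin{theorem}\label{thm:nores}
Under Assumption~\ref{as:cap}, there is an admissible, deficit-free mechanism that uses no reserve and satisfies, at every cost profile,
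\[
\E W\ge\Big(1-O\Big(\frac{L\log N}{C}\Big)\Big)\OPT-O(L\log^2N).
\]
\end{theorem}

\begin{proof}
Power flows from higher to lower phase angle, so a DC flow has no directed cycle. It therefore decomposes into paths from sources to sinks. A balanced injection $z$ at the terminals thus puts at most $\|z\|/2$ on any line, and
\begin{equation}\label{eq:margin}
z\in\frac{\|z\|}{2C}\,K.
\end{equation}

Let $\bar r=4\Gamma$ and $\beta=\bar r/C$. If $\beta\ge1/3$, the claim holds with no trade. The same is true if the generators or the consumers have total capacity below $\bar r$, since then $\OPT\le2\bar r$.

Otherwise choose, from public data, a set of generators and a set of consumers, each with total capacity in $[\bar r,\bar r+1]$. Call them \emph{balancers} and ignore their bids. Run the mechanism of Theorem~\ref{thm:main} on the others, with the set $(1-\beta)K$. It returns $(x,r)$ with $\|r\|\le\bar r$.

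Instead of injecting $r$, obtain the net amount $\sum_kr_k$ from the balancers. Use generators if it is positive and consumers if it is negative, and pay them $1$ per unit. This covers their costs, and costs the ISO at most $\|r\|$. So truthfulness and individual rationality are preserved, and neither the deficit nor the welfare gets worse.

Let $r'$ be the balancers' injection, reduced to the terminals. The vector $r'-r$ is balanced and has norm at most $2\bar r$, so it lies in $\beta K$ by \eqref{eq:margin}. Hence $Ax+r'\in K$, and the dispatch is feasible.

It remains to bound the optimum of the smaller market. Start from $x^*$ and set the balancers to zero. Restore the balance by reducing other participants on the long side by a total of at most $\bar r+1$. The resulting $x'$ satisfies
\[
\|x'-x^*\|\le3(\bar r+1)\le4\bar r.
\]
So its welfare is at least $\OPT-4\bar r$, and $Ax'\in(1+2\beta)K$ by \eqref{eq:margin}. The dispatch $(1-3\beta)x'$ has its injection in $(1-\beta)K$. By convexity of the costs, its welfare is at least $(1-3\beta)\OPT-4\bar r$. Theorem~\ref{thm:main} completes the proof.
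\end{proof}

In particular, if the line limits grow in proportion to the market, so that $C=\Omega(N)$, the expected loss is $O(L\log^2N)$ with no reserve at all.

\section{Conclusion}

We addressed the deficit problem left open in \cite{TJ}, for markets with a bid cap and public capacities. With a small reserve, truthfulness in expectation and budget balance can be had together for a loss of $O(L\log^2N)$, and a loss of order $L$ is necessary in the worst case. A participant who is alone at its node still competes with everyone else, because all of them act on the grid through the same few limited lines.

Several questions remain. We have not closed the logarithmic gap, and we do not know whether the dependence on $C$ in Theorem~\ref{thm:nores} is needed. Our mechanisms rely on risk neutrality and on each participant acting at one node, and we make no claim about their running time. It would be most useful to replace $L$ by the number of lines that actually bind at the optimal dispatch.

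\end{document}
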